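# Coherent Information of the Toric Code under Strongly Y-Biased Noise: A Threshold below the Hashing Bound and a Fermionic Memory Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical thresholds of the toric code lie close to the hashing bound, where the coherent information of an unencoded qubit vanishes. For noise biased toward $Y$ errors, this agreement has been expected to hold at every bias. We prove that it fails at large bias. We consider the square-lattice code on a torus under independent single-qubit Pauli noise with $p_X=p_Z$, taking the thermodynamic limit first. For large $\eta=p_Y/(p_X+p_Z)$, the fundamental threshold is $1/2-\eta^{-1/4+o(1)}$, whereas the hashing bound is $1/2-\eta^{-1/2+o(1)}$. The hashing point lies inside a plateau on which the coherent information tends to zero and exactly two classical bits survive, the eigenvalues of the fermion loops. Throughout this plateau, the Rényi-2 coherent information tends to its maximal value.

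*Introduction.*— The error threshold of a quantum memory can be defined without choosing a decoder, through the coherent information $I_c$ [2]. Lee [1] computed $I_c$ exactly for the toric code under Pauli noise. For independent bit and phase flips, his formula leads to the random bond Ising model of Ref. [3]. He remarked that its critical point, $0.1094$, nearly equals the hashing point $0.1100$. He also extended the formula to correlated flips, where it involves two coupled Ising models, but did not evaluate that case.

Existing evidence suggests that correlations preserve this picture. The depolarizing threshold is numerically close to the hashing bound [4]. Tuckett et al. [5,6] proved that the threshold for pure $Y$ noise is $1/2$, and argued from simulations of planar codes that it tracks the hashing bound at all biases. Approximate duality arguments point the same way [7,8]. Xiao, Srivastava and Granath [9] solved the line $p_I=p_Y$ exactly, and expected a single transition when $p_X=p_Z$ because the two Ising models are then equivalent. To our knowledge, the behavior of the threshold at large finite bias had not been determined.

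In this work, we evaluate Lee's formula on the torus for strongly correlated flips. We find that $I_c$ falls from $2\log2$ to $-2\log2$ in two widely separated stages, one on each side of the hashing point. Between them the code stores the same classical bits as under the two-qubit fermionic noise of Wang, Wu and Wang [10], although our noise acts independently on single qubits. The results apply equally to the periodic "XY" code under dephasing-biased noise, which differs by a change of basis.

*Model.*— Rotate the $L\times L$ toric code by $45^\circ$. Its $2L^2$ qubits become the sites of
$$\mathbb T=\mathbb Z^2/\Lambda,\qquad \Lambda=\mathbb Z(L,L)+\mathbb Z(L,-L).$$
The faces carry $XXXX$ and $ZZZZ$ stabilizers in a checkerboard pattern, and the distance is $L$. Each qubit independently suffers a Pauli error with
$$p_X=p_Z=\varepsilon/2,\qquad p_I-p_Y=\delta\in[0,1-\varepsilon].$$
Thus $\varepsilon$ is the probability that a bit flip or a phase flip occurs alone.

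We ignore phases and write Pauli operators additively. Let $\mathcal S$ be the stabilizer group, $\mathcal N$ its normalizer, and $E$ the error. The syndrome is $E\bmod\mathcal N$. With the logical qubits maximally entangled with a reference, the formula of Ref. [1] reads
$$I_c=2\log2-H(E\bmod\mathcal S\mid E\bmod\mathcal N),\tag{1}$$
where $H$ is Shannon entropy. Throughout, $c$ and $C$ denote positive absolute constants.

*Loop representation.*— Let $V_x\in\{X,Z\}$ be the operator that the stabilizers northeast and southwest of $x$ apply at $x$. Write a Pauli operator as $P=\prod_xV_x^{t_x}Y_x^{y_x}$, with $t_x,y_x\in\mathbb F_2$. Its syndrome at a face $f$ is
$$s_f=\sum_{x\in f}y_x+t_{\mathrm{NW}(f)}+t_{\mathrm{SE}(f)}.\tag{2}$$

Let $z$ be a cycle, meaning a set of edges with even degree at every site. Define an operator $W(z)$ from the left, right and upper edges at $x$ by
$$t_x=z_{\rm left}+z_{\rm right},\qquad y_x=z_{\rm right}+z_{\rm up}.\tag{3}$$
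It applies $Y$ along straight stretches of $z$, and $X$ or $Z$ at corners. These are the fermion loop operators; Ref. [11] uses a related loop picture for heralded dephasing. Each face boundary maps to its stabilizer, so $\mathcal F=\{W(z)\}$ satisfies $\mathcal S\subset\mathcal F\subset\mathcal N$.

Conversely, lift any $P\in\mathcal N$ to the plane. Equation (3) and evenness prescribe the differences of $z$ between edges that meet at a site. By Eq. (2), these prescriptions are consistent around every face. Hence $P=W(z)$ on the plane, with $z$ unique up to complementation, and
$$z(\cdot+\lambda)=z+\tau_P(\lambda),\qquad\tau_P\in\mathrm{Hom}(\Lambda,\mathbb F_2).\tag{4}$$
We have $P\in\mathcal F$ exactly when $\tau_P=0$, so $|\mathcal N/\mathcal F|\le4$. Also $|\mathcal F/\mathcal S|\le4$, since the torus has four mod-2 homology classes. As $|\mathcal N/\mathcal S|=16$, both indices equal four.

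In particular, for a cycle on the torus, $W(z)\in\mathcal S$ exactly when $z$ is homologically trivial. The two diagonal staircases give generators of $\mathcal F/\mathcal S$. Each is an $X$ loop beside a parallel $Z$ loop, and in the notation of Ref. [1] they are
$$F_1=\overline X_1\overline Z_2,\qquad F_2=\overline X_2\overline Z_1 .$$
They commute.

*Coherent Information.*— The chain rule splits Eq. (1) as $I_c=2\log2-A_1-A_2$, where
$$A_1=H(E\bmod\mathcal F\mid E\bmod\mathcal N),\qquad A_2=H(E\bmod\mathcal S\mid E\bmod\mathcal F).$$
Both lie in $[0,2\log2]$. The first measures the loss of the eigenvalues of $F_1,F_2$. The second measures dephasing in their joint eigenbasis.

**Theorem.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for fixed $0<\varepsilon\le\varepsilon_0$ and fixed $\delta$, the following limits hold exponentially fast as $L\to\infty$.*

**(1)** *If $\delta^4\ge C\varepsilon$, then $A_1,A_2\to0$.*

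**(2)** *If $\delta^4\le c\,\varepsilon/\log(1/\varepsilon)$, then $A_2\to2\log2$.*

**(3)** *If $\delta^2\ge C\varepsilon$, then $A_1\to0$.*

**(4)** *If $\delta^2\le c\,\varepsilon$, then $A_1,A_2\to2\log2$.*

The proof is in the Supplementary Material. After adjusting constants, we obtain three regimes.

| Range of $\delta$ | $\lim I_c$ | Surviving information |
|---|---|---|
| $\delta\ge C\varepsilon^{1/4}$ | $2\log2$ | two qubits |
| $C\varepsilon^{1/2}\le\delta\le c\,[\varepsilon/\log(1/\varepsilon)]^{1/4}$ | $0$ | eigenvalues of $F_1,F_2$ |
| $\delta\le c\,\varepsilon^{1/2}$ | $-2\log2$ | none |

On the middle plateau, the logical error left by optimal correction is asymptotically uniform on $\{1,F_1,F_2,F_1F_2\}$ and independent of the syndrome.

The two scales have an informal explanation. An $X$ or $Z$ error leaves one defect in its row and one in its column. The $Y$ noise blurs each defect along its line over a distance $\delta^{-2}$. Reading $F_1,F_2$ only requires resolving the defects on most lines, which is possible when $\varepsilon\delta^{-2}\ll1$. Preserving coherence also requires matching row defects with column defects. Each defect has about $\varepsilon\delta^{-4}$ candidate partners, so the matching fails much earlier.

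*Failure of the hashing and Rényi-2 criteria.*— With $H_2$ the binary entropy, two unencoded qubits have
$$I_c^{\rm raw}=2(1-\varepsilon)\Big[\log2-H_2\Big(\frac12-\frac{\delta}{2(1-\varepsilon)}\Big)\Big]-2H_2(\varepsilon).$$
This vanishes at $\delta^2=(2+o(1))\,\varepsilon\log(1/\varepsilon)$, which lies inside the plateau for small $\varepsilon$.

In terms of the total error rate $p$ and the bias $\eta$, we have $\varepsilon=p/(1+\eta)$ and $\delta=1-2p+\varepsilon$. Let $p_c(\eta)$ be the supremum of the rates below which $I_c\to2\log2$. Parts (1) and (2) give, for all sufficiently large $\eta$,
$$c\,(\eta\log\eta)^{-1/4}\le\tfrac12-p_c(\eta)\le C\eta^{-1/4}.\tag{5}$$
The hashing point instead satisfies $\frac12-p_{\rm hash}=(\frac12+o(1))\sqrt{(\log\eta)/\eta}$. Thus no decoder reaches it, and the ratio of the two distances from $1/2$ diverges.

The replica approximation [12] also overestimates the threshold. The spectra found in Ref. [1] give
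$$I_c^{(2)}=2\log2+\log\Pr(E+E'\in\mathcal S\mid E+E'\in\mathcal N),\tag{6}$$
where $E'$ is an independent copy of $E$. We prove that $I_c^{(2)}\to2\log2$ whenever $\delta^2\ge C\varepsilon$. The Rényi-2 quantity therefore reports an intact quantum memory on the whole plateau.

*Conclusion.*— The agreement between the toric code threshold and the zero of the raw coherent information does not survive strong correlations between bit and phase flips. The single transition expected for $p_X=p_Z$ does not survive either.

Equation (5) leaves a factor $(\log\eta)^{1/4}$ open, and we do not determine $I_c$ in the two windows between the regimes. Our constants are not optimized and our proofs concern the torus. The theorem therefore does not contradict the planar-code data of Ref. [6] at the biases simulated there. Locating the bias at which the plateau first appears remains open.

---

# Supplementary Material

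## I. Three lemmas

### A. Counting logical operators

Let $|P|$ be the weight of $P$, and let $k(P)$ count its $X$ and $Z$ sites. Call two sites adjacent if they share a face. No face meets two components of a support, so each component of an element of $\mathcal N$ again lies in $\mathcal N$. Consequently, every element of $\mathcal N\setminus\mathcal S$ has a component in
$$\mathcal C=\{P\in\mathcal N:\ \operatorname{supp}P\text{ connected},\ |P|\ge L\}.$$

**Lemma 1.** *There is $c_0>0$ such that, if $0<b\le1$ and $0\le a\le c_0b$, then for all large $L$,*
$$\sum_{P\in\mathcal C}a^{k(P)}e^{-b|P|}\le4L^2e^{-bL/2}.$$

*Proof.* For $P\in\mathcal N$, draw a graph $\Gamma(P)$ whose vertices are faces. Join two side-sharing faces if the ends of their common side have different $y$. Join the northwest and southeast faces of $x$ by a diagonal edge if $t_x=1$. This graph has at most $5|P|$ edges, of which $k(P)$ are diagonal.

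By Eq. (2), the horizontal, vertical and diagonal degrees at each vertex have equal parity. So either all edges pass straight through the vertex, or it has exactly one edge of each kind. Call the latter a *junction*. Divide the edges into *pieces* by linking consecutive collinear edges, and edges that meet at a junction. A piece is either a closed straight line or a connected network of straight segments between junctions.

Put $\beta=b/12$. Give a piece $\gamma$ with $|\gamma|$ edges, $k$ of them diagonal, the weight $\omega(\gamma)=a^ke^{-\beta|\gamma|}$. We claim that for every face $f$,
$$\sum_{\gamma\ni f}\omega(\gamma)\le\beta/16.\tag{S1}$$

Closed lines contribute at most $3e^{-\beta L}$. Any other piece has $r$ diagonal segments and $2r$ junctions, for some $r$. A diagonal segment is shorter than $L$, so its ends lie in different rows and different columns. Horizontal and vertical segments therefore link distinct diagonal segments, and $r\ge2$.

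To encode such a piece, follow it straight from $f$ for a distance $m_0\ge0$ to a junction. Take the diagonal segment there as the root of a spanning tree on the $r$ diagonal segments, and delete a leaf other than the root. The remaining diagonal segments are determined by their lengths, by $m_0$, by the lengths $m_1,\dots,m_{r-2}$ of the tree links, and by at most $C^r$ choices of tree shape and directions.

An end of the deleted leaf shares its row with a known junction and its column with a known junction. A row and a column meet twice on $\mathbb T$, so this end has at most $2(2r)^2$ positions. We also record the length and direction of the leaf. Finally, the directions of the horizontal and vertical edges at all junctions determine the piece, at a cost of $4^{2r}$.

Since $m_0+\dots+m_{r-2}\le2|\gamma|$, each $m_i$ contributes at most $\sum_{m\ge0}e^{-\beta m/2}\le3/\beta$. Each diagonal length contributes at most $\sum_{m\ge1}a^m\le2a$. The total is at most
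$$3e^{-\beta L}+\sum_{r\ge2}C^r(2a)^r(3/\beta)^{r-1},$$
which proves (S1) for small $c_0$ and large $L$.

Now select every possible piece independently, with probability $\omega/(1+\omega)$. Around each site of $\operatorname{supp}P$, take the 16 faces touching its $3\times3$ neighborhood. Let $\Xi_P$ be the event that the selected pieces visiting these faces are exactly the pieces of $\Gamma(P)$. By (S1),
$$\Pr(\Xi_P)\ge a^{k(P)}e^{-5\beta|P|}e^{-\beta|P|}=a^{k(P)}e^{-b|P|/2}.$$

Suppose $\Xi_P$ and $\Xi_{P'}$ both occur, and $x$ lies in both supports with $y_x=y'_x$. The two graphs agree around $x$, so $P=P'$ on the $3\times3$ neighborhood of $x$. If both supports are connected, iteration gives $P=P'$. The events are therefore disjoint among connected operators with a prescribed support site $x$ and value $y_x$.

Summing over the $4L^2$ prescriptions gives $\sum_{P\in\mathcal C}a^{k(P)}e^{-b|P|/2}\le4L^2$. The lemma follows since $|P|\ge L$. ∎

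### B. Replacing $Y$ noise by erasure

Put $\mu=-\frac12\log(1-2\varepsilon)\ge\varepsilon$ and $a_0=\delta^2/(1-2\varepsilon)$, and assume $a_0\le1$. Place a Poisson($\mu$) number of points on each site. Let each point apply $X$ or $Z$ with equal probability, and call the resulting error $E_0$.

Independently, let $R$ contain each site with probability $a_0$. Define $E_R$ as $E_0$ plus an independent uniform element of $\{I,Y\}$ at each site outside $R$.

**Lemma 2.** *For $\mathcal K=\mathcal F$ or $\mathcal K=\mathcal N$,*
$$H(E\bmod\mathcal S\mid E\bmod\mathcal K)\ge H(E_R\bmod\mathcal S\mid E_R\bmod\mathcal K,\ R).$$

This is the standard comparison behind information percolation [13], which is applied to decohered codes in Ref. [14].

*Proof.* Let $\zeta_x$ be independent bits with $\mathbb E(-1)^{\zeta_x}=\sqrt{a_0}$. Then $E$ has the law of $E_0+Y^\zeta$, because both channels have Pauli eigenvalues $1-2\varepsilon,\delta,\delta$. For $U$ uniform on $\mathcal K$, the left side equals $H(\bar U\mid U+E)$, where $\bar U=U\bmod\mathcal S$.

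Let $y$ be the $y$-part of $U+E_0$. The strong data-processing inequality for the binary symmetric channel [13] states that
$$I(\bar U;y_x+\zeta_x\mid O)\le a_0\,I(\bar U;y_x\mid O)$$
whenever $\zeta_x$ is independent of $(\bar U,y_x,O)$. The right side is the information gained by revealing $y_x$ with probability $a_0$. Make this replacement one site at a time, with $O$ denoting all the other observations. The final observation is equivalent to $(U+E_R,R)$. ∎

We will also use that revealing an independent summand of the error, and subtracting it, cannot increase these entropies.

### C. Sparse sets of blocks

Consider a periodic square array of at most $2L^2$ blocks, in which every nonzero period has sup-norm at least $n$. Consider paths of $n$ distinct blocks, with consecutive blocks sharing a side or a corner. Call a set of blocks *sparse* if it contains fewer than half the blocks of every such path.

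**Lemma 3.** *There is $\kappa>0$ with the following property. Suppose each block is bad with probability at most $\kappa$, and blocks at mutual sup-distance at least four are jointly independent. Then the bad set is sparse with probability at least $1-2L^2e^{-n}$.*

*Moreover, on the plane, the blocks outside the union of any two sparse sets have a unique infinite side-connected component. This component is periodic.*

*Proof.* There are at most $2L^28^n$ paths, each with $2^n$ subsets. Any $n/2$ blocks include $n/98$ at mutual distance at least four. A union bound gives $2L^216^n\kappa^{n/98}$, which proves the first claim.

The union of two sparse sets contains no path of $n$ blocks. Its corner-connected components on the plane thus have diameter less than $n$. By planar duality, its complement crosses every sufficiently wide rectangle lengthwise. These crossings join into one infinite component that surrounds every bounded set. It is therefore unique, and hence periodic. ∎

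## II. The outer regimes and the Rényi-2 limit

**Proof of (1).** Decode to a most probable error $E'$ with the observed syndrome. If decoding fails, then $E+E'$ has a component $P\in\mathcal C$. The error $E'+P$ has the same syndrome as $E'$. Hence, restricted to $\operatorname{supp}P$, the error $E+P$ is at least as probable as $E$.

For fixed $P$, this event has probability at most $\sum_E\sqrt{\Pr(E)\Pr(E+P)}$, which factorizes over sites. A $Y$ site contributes
$$\sqrt{(1-\varepsilon)^2-\delta^2}+\varepsilon\le e^{-\delta^2/2}.$$
An $X$ or $Z$ site contributes $\sqrt{2\varepsilon}\,(\sqrt{p_I}+\sqrt{p_Y})\le2\sqrt\varepsilon$. When $\delta^4\ge C\varepsilon$, Lemma 1 applies with $a=4\sqrt\varepsilon$ and $b=\delta^2/2$. The failure probability is then exponentially small, and Fano's inequality gives (1). ∎

**Proof of (4).** At a site outside $R$, the error $E_R$ is uniform on all four Paulis with probability $2\varepsilon$, and otherwise uniform on $\{I,Y\}$. Reveal which case holds at each site, and reveal the errors on $R$. The remaining error is uniform on a product $\mathcal V$ of single-site subgroups.

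Given the syndrome, its logical class is uniform on a coset of $((\mathcal V\cap\mathcal N)+\mathcal S)/\mathcal S$. Taking symplectic complements gives $(\mathcal V\cap\mathcal N)^\perp=\mathcal V^\perp+\mathcal S$. So all 16 classes are equally likely unless $\mathcal V^\perp$ meets $\mathcal N\setminus\mathcal S$. In that case $\mathcal V^\perp$ meets $\mathcal C$, since it is also a product over sites.

For $P\in\mathcal V^\perp$, every $X$ or $Z$ site of $P$ must lie in $R$, and no $Y$ site may be fully randomized. When $a_0\le1/2$,
$$\Pr(P\in\mathcal V^\perp)=a_0^{k(P)}\,[1-2\varepsilon(1-a_0)]^{|P|-k(P)}\le(ea_0)^{k(P)}e^{-\varepsilon|P|}.$$
For $\delta^2\le c\varepsilon$, Lemmas 1 and 2 give $A_1+A_2\ge4\log2\,(1-4L^2e^{-\varepsilon L/2})$. ∎

**Rényi-2 limit.** At one site, $E+E'$ equals $I$ with probability between $1/4$ and $1$. The probability of $Y$ is smaller by $\delta^2$, while $X$ and $Z$ each have probability $\varepsilon(1-\varepsilon)$.

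Condition on $E+E'\in\mathcal N$. Deleting a given component $P$ is an injective map within $\mathcal N$. Hence $P$ occurs as a component with probability at most
$$(4\varepsilon)^{k(P)}(1-\delta^2)^{|P|-k(P)}.$$
For $\delta^2\ge C\varepsilon$, Lemma 1 applies with $a=4e\varepsilon$ and $b=\delta^2$. The conditional probability in Eq. (6) therefore tends to one. ∎

## III. Survival of the fermion loops

**Proof of (3).** Put $m=\lfloor1/(100\varepsilon)\rfloor$. Partition each axis $L$-periodically into intervals with lengths in $[m,2m]$. This divides $\mathbb T$ into blocks. Call a block *good* for $E$ if both of the following hold:

- It has at most $m/10$ sites with $t_x=1$.
- For any set of at least $m/10$ of its rows and any set of at least $m/10$ of its columns, the sum of $(-1)^{y_x}$ over their crossings is positive.

The count in the first condition has mean at most $m/25$, so that condition fails with probability at most $e^{-cm}$. Since $\mathbb E(-1)^{y_x}=\delta$, Hoeffding's inequality bounds the failure of the second by $2^{4m}e^{-\delta^2m^2/200}$. For small $\varepsilon$ and $\delta^2\ge C\varepsilon$, Lemma 3 shows that the bad set is sparse, except with probability exponentially small in $L$.

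Let $E,E'$ have the same syndrome and sparse bad sets. We show that $E+E'\in\mathcal F$. Write $E+E'=W(z)$ on the plane, and consider a block that is good for both errors.

Call a row or column of the block *plain* if $t+t'$ vanishes on it. At most $m/5$ rows and $m/5$ columns are not plain. Along a plain line, $z$ has a constant value, including on the two edges leaving the block. By Eq. (3), $y+y'$ at the crossing of two plain lines is the sum of their values.

There cannot be $m/10$ plain rows of one value and $m/10$ plain columns of the other. The sums over their crossings for $E$ and $E'$ would be opposite, yet both are positive.

Some value $\sigma$ is taken by at least $2m/5$ plain columns. Therefore all but fewer than $3m/10$ rows are plain with value $\sigma$, and the same then holds for columns. Call $\sigma$ the value of the block.

Two such blocks that share a side have a common line that is plain, and has the block's value, in both. Their values therefore agree. Thus $\sigma$ is constant on the periodic infinite component given by Lemma 3, and Eq. (4) gives $\tau_{E+E'}=0$.

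So the syndrome determines $E\bmod\mathcal F$ among errors with sparse bad sets. Fano's inequality gives $A_1\to0$. ∎

## IV. Loss of coherence

We prove (2) by reducing decoding to the recovery of an integer flow from its divergence. We then Fourier transform the square root of the noise distribution, as in channel duality [15]. This gives a phase synchronization problem of the kind studied in Ref. [16].

Fix a large absolute constant $C_1$, and set
$$w=\Big\lceil\sqrt{C_1\varepsilon^{-1}\log(1/\varepsilon)}\,\Big\rceil,\qquad K=\lfloor\varepsilon w^2\rfloor.$$
For sufficiently small $\varepsilon_0$ and $c$, the hypothesis of (2) gives
$$K\ge C_1\log w,\qquad15wa_0\le1/4.\tag{S2}$$
By Lemma 2, it suffices to treat $E_R$ with $R$ known.

### A. Reduction to an integer flow

Partition each axis $L$-periodically into intervals with lengths in $[2w,3w]$. For large $L$, the number $n_0$ of intervals per period can be chosen divisible by $10w$. Index the resulting boxes by $\mathbb Z^2$.

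For each $(i,j)\in\mathbb Z^2$, take a *bar* of five consecutive boxes centered at box $i(2,1)+j(-1,2)$. The bar is horizontal if $i+j$ is even and vertical otherwise. Two bars meet exactly when their indices are nearest neighbors, and they then share one box.

The bars thus form the vertices of a square lattice $G$ on the torus. Its periods are $\frac{n_0}5(3,1)$ and $\frac{n_0}5(1,-3)$, which lie in $2w\mathbb Z^2$. In particular, $G$ is bipartite.

A bar contains at least $2w$ lengthwise lines, each with at most $15w$ sites. Call it *usable* if at least $w$ of these lines avoid $R$, and select the first $w$ such lines. By (S2) and Hoeffding's inequality, a bar is unusable with probability at most $e^{-w/4}$.

Fix $R$. For each edge $e$ of $G$ between usable bars, the selected lines cross at $w^2$ sites. Thin the Poisson process on those sites to intensity $K/w^2\le\mu$. The number of retained points is
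$$N_e=\sum_{j=1}^KN_{e,j},\qquad N_{e,j}\text{ independent Poisson}(1).$$
On all other edges, set $N_{e,j}=0$.

For a retained point at $x$, define its *hook*. The hook applies $V_x$ at $x$. It also applies $Y$ on the selected horizontal line to the left of $x$, and on the selected vertical line below $x$. It differs from $X_x$ or $Z_x$ only by $Y$ operators outside $R$, which the uniform $Y$ noise absorbs.

Hence $E_R$ has the law of $E_1$ plus an independent error, where $E_1$ is the sum of the hooks. We reveal the independent error.

Let $\xi$ record the parity of the number of retained points on each selected line. Choose two closed dual paths $\chi_1,\chi_2$ in $G$ that generate its homology, and put
$$h_i=\sum_{e\in\chi_i}N_e\bmod2,\qquad h=(h_1,h_2).$$

Suppose two point configurations have the same $\xi$. Their superposition has an even number of points on each selected line, so it decomposes into closed walks alternating between horizontal and vertical lines. By Eq. (3), its hooks sum to $W(z)$, where $z$ is the sum of these walks. Each walk has the same winding as the walk in $G$ through the corresponding bars.

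Therefore $\xi$ determines $E_1\bmod\mathcal F$. Moreover, given $\xi$, the class $E_1\bmod\mathcal S$ is equivalent to $h$. It follows that
$$H(E_1\bmod\mathcal S\mid E_1\bmod\mathcal F)\ge H(h\mid\xi).\tag{S3}$$

Given $N$, the parity vectors of different bars are independent, because a uniform crossing has an independent uniform row and column. At a usable bar $v$, the vector has the law $\pi_T$ of the bin parities after $T=\sum_{e\ni v}N_e$ balls are thrown into $w$ bins. The last two balls coincide with probability $1/w$, so $\pi_T\ge\pi_{T-2}/w$ pointwise.

Put $q=1/(w+1)$. Define $\tilde\pi_{-2}=\tilde\pi_0=\pi_0$ and $\tilde\pi_{-1}=\tilde\pi_1=\pi_1$. For $T\ge2$, define $\tilde\pi_T$ recursively by
$$\pi_T=(1-q)\tilde\pi_T+q\tilde\pi_{T-2}.$$
These are probability distributions, since inductively $q\tilde\pi_{T-2}\le\frac q{1-q}\pi_{T-2}\le\pi_T$.

Consequently $\xi$ can be generated, by sampling from $\tilde\pi_{D_v}$ at each usable bar, from the data
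$$D_v=\sum_{e\ni v}N_e-2M_v,\qquad M_v\text{ independent Bernoulli}(q).$$
Combining this with Lemma 2 and (S3),
$$A_2\ge H(h\mid D,R).\tag{S4}$$
It remains to show that $D$ reveals almost nothing about $h$.

### B. Fourier transform

Keep $R$ fixed. Let $\psi$ be the square root of the probability mass function of all the $N_{e,j}$ and $M_v$, regarded as integer variables. Put $\operatorname{sgn}(v)=1$ for horizontal bars and $-1$ for vertical bars, and define
$$\hat\psi(\theta,\phi)=\sum_{N,M}\psi(N,M)\exp\Big(i\sum_{e,j}\theta_{e,j}N_{e,j}-i\sum_v\operatorname{sgn}(v)\phi_vM_v\Big).$$

Then $|\hat\psi|^2$ is the density of a probability measure $\hat{\mathbb P}$, under which all the angles are independent and symmetric. On edges between usable bars, and at all vertices, respectively,
$$\nu:=\hat{\mathbb E}e^{i\theta_{e,j}}=\sum_{n\ge0}\frac{e^{-1}}{\sqrt{n!\,(n+1)!}}\ge e^{-1},\qquad\rho:=\hat{\mathbb E}e^{i\phi_v}=\sqrt{q(1-q)}\ge\frac1{2\sqrt w}.$$

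For an edge $e$ from a horizontal bar $u$ to a vertical bar $v$, write $(d\alpha)_e=\alpha_u-\alpha_v$. Multiplication by $\exp(i\sum_v\operatorname{sgn}(v)\alpha_vD_v)$ becomes the *gauge transformation*
$$\theta_{e,j}\mapsto\theta_{e,j}+(d\alpha)_e,\qquad\phi_v\mapsto\phi_v+2\alpha_v.\tag{S5}$$
For $\chi\in\{\chi_1,\chi_2,\chi_1+\chi_2\}$, multiplication by $Z_\chi=(-1)^{\sum_{e\in\chi}N_e}$ becomes a *twist*, which adds $\pi$ to every $\theta_{e,j}$ with $e\in\chi$.

In Section C we construct a compact set $\mathcal T$ of angle configurations, depending on $R$, with two properties:

**(a)** The average of $\hat{\mathbb P}(\mathcal T^c)$ over $R$ is exponentially small in $L$.

**(b)** A twist followed by a gauge transformation never maps an element of $\mathcal T$ into $\mathcal T$.

These properties finish the proof. Let $\Pi$ be the projection onto functions supported on the gauge orbit of $\mathcal T$. It commutes with (S5), and hence with every bounded function $g(D)$. By (b), $\Pi Z_\chi\Pi=0$. So for $|g|\le1$,
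$$|\mathbb E[g(D)Z_\chi]|=|\langle\psi,g(D)Z_\chi\psi\rangle|\le2\|(1-\Pi)\psi\|\le2\sqrt{\hat{\mathbb P}(\mathcal T^c)}.$$
Take $g(D)=\mathbb E[Z_\chi\mid D]$. Bounding relative entropy by the chi-squared divergence gives, for fixed $R$,
$$2\log2-H(h\mid D)\le\sum_\chi\mathbb E\big[\mathbb E[Z_\chi\mid D]^2\big]\le6\sqrt{\hat{\mathbb P}(\mathcal T^c)}.$$
Averaging over $R$, and using Jensen's inequality, (a) and (S4), proves (2).

### C. Construction of the typical set

Partition $G$ into blocks $B$ of $w\times w$ vertices. Let $B^+$ be the union of $B$ and its eight neighbors, and fix a base vertex $o_B\in B$.

The effective resistance between any two vertices of a $3w\times3w$ grid is at most $C\log w$ [17]. So for each $v\in B^+$ there is a flow $J_v$ on the edges of $B^+$ such that, for every real function $\alpha$,
$$\langle J_v,d\alpha\rangle=\alpha_v-\alpha_{o_B},\qquad\sum_eJ_v(e)^2\le C\log w.$$
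Define
$$S_e=\sum_{j=1}^Ke^{i\theta_{e,j}},\qquad\theta_e=\arg S_e\in(-\pi,\pi],\qquad\Phi_B=\sum_{v\in B}e^{i(\phi_v-2\langle J_v,\theta\rangle)},$$
where the pairing uses the edge angles $\theta_e$. Call $B$ *good* if:

1. Every bar in $B^+$ is usable.
2. $|S_e/(\nu K)-1|\le1/4$ on every edge of $B^+$.
3. $|\langle J_{o_{B'}},\theta\rangle|\le\pi/8$ for the four blocks $B'$ sharing a side with $B$.
4. $|\Phi_B/(\rho w^2)-1|\le1/4$.

Let $\mathcal T$ consist of the configurations whose bad set is sparse. Being good is a closed condition, so $\mathcal T$ is compact.

**Proof of (a).** Condition 1 fails with probability at most $9w^2e^{-w/4}$. Suppose it holds. By Hoeffding's inequality, condition 2 fails with probability at most $Cw^2e^{-cK}$.

The angles $\theta_e$ in $B^+$ are independent and centered. Since $|\arg u|\le\pi|u-1|$ for complex $u$, they satisfy $\hat{\mathbb E}\theta_e^2\le C/K$. Therefore
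$$\hat{\mathbb E}\langle J_v,\theta\rangle^2\le C\,\frac{\log w}K .$$
Averaging first over the independent $\phi_v$ gives
$$\hat{\mathbb E}\Big|\frac{\Phi_B}{\rho w^2}-1\Big|^2\le\frac1{\rho^2w^2}+4\max_v\hat{\mathbb E}\langle J_v,\theta\rangle^2\le\frac4w+C\,\frac{\log w}K.$$
Chebyshev's inequality now controls conditions 3 and 4.

By (S2), choosing $C_1$ large and then $\varepsilon_0$ small makes each block bad with probability at most $\kappa$, under the joint law of $R$ and the angles. Blocks at mutual distance at least four depend on disjoint sites and disjoint angles. The periods of the block array grow linearly in $L$, so Lemma 3 gives (a).

**Proof of (b).** Suppose $(\theta,\phi)$ and $(\theta',\phi')$ in $\mathcal T$ differ by a twist and a gauge transformation. On the plane, a twist is itself a gauge transformation with values in $\{0,\pi\}$, which leaves $\phi$ unchanged. The two configurations are thus related by (S5) for a function $\alpha:\mathbb Z^2\to\mathbb R/2\pi\mathbb Z$ that satisfies
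$$\alpha(\cdot+\lambda)=\alpha+\pi\quad\text{for some period }\lambda.\tag{S6}$$

Let $B$ be good in both configurations. Condition 2 gives $|\theta_e|,|\theta'_e|<\pi/8$ on $B^+$. The circulation of $\theta'-\theta$ around a plaquette lies in $2\pi\mathbb Z$ and has modulus less than $\pi$, so it vanishes. Hence $\alpha$ has a real lift on $B^+$ with $\theta'-\theta=d\alpha$ exactly.

It follows that $\Phi'_B=e^{2i\alpha_{o_B}}\Phi_B$. By condition 4, both $\Phi_B$ and $\Phi'_B$ have argument less than $\pi/8$ in modulus. So $\alpha_{o_B}$ lies within $\pi/8$ of $\pi\mathbb Z$.

Condition 3 gives $|\alpha_{o_{B'}}-\alpha_{o_B}|\le\pi/4$ for each side-sharing block $B'$. Therefore $\cos\alpha_{o_B}$ is nonzero and has the same sign on neighboring blocks that are good in both configurations. By Lemma 3, these blocks contain a periodic infinite component, on which that sign is constant. This contradicts (S6).

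This proves (b), and completes the proof of the theorem. ∎
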